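# Componentwise Backward-Accurate Solution of Symmetric Diagonally Dominant Systems in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Ax=b$ be a consistent symmetric diagonally dominant system with $n$ unknowns, $m$ non-zeros, and integer entries of magnitude at most $U$. We compute the exact solution of a system $\tilde A\tilde x=b$ in which each off-diagonal entry and each diagonal excess of $A$ has changed by a relative amount of at most $\epsilon$. The algorithm is randomized and takes $m\log^{O(1)}(n\log 2U)\log(2/\epsilon)$ expected operations of exact real arithmetic. It needs no sign condition on $b$ or on the off-diagonal entries. The guarantee implies the usual Euclidean, residual and energy-norm guarantees, and the time contains no factor $\log\kappa_f(A)$.

**Keywords:** Laplacian systems, backward error, electrical flows, random perturbation

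## 1. INTRODUCTION

The *excess* of row $i$ of a symmetric diagonally dominant (SDD) matrix $A$ is $A_{ii}-\sum_{j\ne i}|A_{ij}|\ge 0$. Call a symmetric matrix $\tilde A$ an *$\epsilon$-neighbor* of $A$ if each of its off-diagonal entries and excesses differs from that of $A$ by a relative amount of at most $\epsilon$. Given an integer SDD matrix $A$ and an integer vector $b$ in its range, both with entries of magnitude at most $U$, we find an $\epsilon$-neighbor $\tilde A$ and a vector $\tilde x$ such that

$$\tilde A\tilde x=b$$

holds exactly. The expected time is

$$m\,\log^{O(1)}(n\log 2U)\,\log(2/\epsilon)$$

(Theorem 8.2). For a Laplacian, this means that current is conserved exactly and Ohm's law holds to relative error $\epsilon$ on every edge, however small the current on that edge.

This strengthens the main theorem of Spielman and Teng [18] in two ways. The guarantee implies both of their Euclidean bounds (Corollary 8.3), while their bounds imply it in general only when the error is exponentially small. Also, their factor $\log\kappa_f(A)$, the logarithm of the condition number, can be as large as $\log U$. It is replaced here by a power of $\log(n\log 2U)$.

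Time means operations of exact real arithmetic, including comparisons and square roots. We do not bound bit complexity, and we do not improve the best running time for the energy-norm problem.

### 1.1 Earlier Solvers

The solver of [18, 19] was accelerated by Koutis, Miller and Peng [13] and by Cohen et al. [4]. Jambulapati and Sidford [11] reached expected time $m(\log\log n)^{O(1)}\log(1/\epsilon)$. These results bound the error in the energy norm, and passing to the Euclidean norm introduces $\log\kappa_f(A)$. Dereziński, Nakatsukasa and Rebrova [5] study iterative methods with small *normwise* backward error.

The closest earlier work concerns entrywise error. It assumes that $A$ is nonsingular with non-positive off-diagonals and that $b\ge0$. In this setting subtraction-free elimination [8] is accurate in every coordinate but takes cubic time. Ghadiri, Nguyen and Yang [7] obtained a bound of about $m\sqrt n$. Farfan, Ghadiri and Yang [6] improved this to $m2^{O(\sqrt{\log n})}$. Both count bit operations and have further factors polynomial in $\log(U/\epsilon)$. Our guarantee implies entrywise accuracy in their setting.

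The converse fails. Send a unit current between the two ends of the first rung of a ladder with unit weights, and ground the exit vertex. The potentials of distant vertices approach a positive constant, while the drop across rung $i$ decays like $(2-\sqrt3)^i$. In every $\epsilon$-neighbor, the drop across every rung is positive. But an error of $2^{-o(n)}$, whether in norm or relative to each coordinate, can reverse the distant rungs.

Our guarantee is a structured form of the componentwise backward error of Oettli and Prager [16], with no change to $b$. To our knowledge, no subquadratic algorithm achieved it on general sparse SDD systems.

### 1.2 Cancellation

We determine the edge currents in decreasing order of energy, following the threshold-decay scheme of [6, 7]. As in [6], we group coordinates into clusters using a metric defined by an inverse matrix. In those papers the triangle inequality comes from the non-negativity of $A^{-1}$. Currents have signs and can cancel, so that argument is unavailable.

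We instead spend part of the error budget on a random perturbation of the weights, in the spirit of smoothed analysis [17]. After the perturbation, the absolute values of the transfer currents satisfy a multiplicative triangle inequality (Section 4). We can then compute every current of the perturbed network to small relative error. Two spanning forests turn these estimates into an exact solution of a neighbor.

### 1.3 Tests and Covers

We work in the coordinates of a maximum-weight basis, as in [2, 20]; see also [12]. The system is well conditioned in these coordinates, but a large residual need not be near a large error. In Section 5 we give a combinatorial test that decides, from the residual on one cluster, whether that cluster needs attention. In Section 6 we apply the test at doubly-exponentially spaced scales, so that each edge takes part in few linear systems. In Section 7 we build the clusters for each scale by running the solver with the smaller scales. This uses the random shifts of Linial and Saks [14] and Miller, Peng and Xu [15].

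## 2. NOTATION

We assume that $n\ge2$ and that $A$ has no zero row, so $m\ge n$. Let $\chi_i$ be the $i$th unit vector, and let $\|\cdot\|$ be the Euclidean norm. We set

$$N=\lceil 100\,m\log_2(2U)/\epsilon\rceil,\qquad \Lambda_\ell=N^{2^\ell},$$
$$L=\lceil\log_2(n\log_2 2U)\rceil+4,\qquad J=\lceil\log_2(100\,m(L+1))\rceil .$$

Note that $N\ge100m$ and $(L+1)J\le 2N$. The notation $\tilde O$ hides powers of $\log(n\log 2U)$. Thus $L$ and $J$ are $\tilde O(1)$, and $\log N=\tilde O(\log(2/\epsilon))$.

**Edges.** Each non-zero $A_{ij}$ with $i<j$ gives an edge $e$ with vector $a_e=\chi_i+\operatorname{sign}(A_{ij})\chi_j$ and weight $w^0_e=|A_{ij}|$. Each positive excess gives an edge with $a_e=\chi_i$ and that excess as its weight. The edge set $E$ has at most $m$ elements. Let $B$ have rows $a_e^\top$, and let $B_F$ consist of the rows in $F\subseteq E$.

For positive weights $w$, put $W=\operatorname{diag}(w)$ and $A_w=B^\top WB$. Then $A=A_{w^0}$, and all these matrices have the same kernel. The $\epsilon$-neighbors of $A$ are the matrices $A_{\tilde w}$ with $|\tilde w_e-w^0_e|\le\epsilon w^0_e$.

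The algorithm first draws independent $\gamma_e$, uniform in $\{0,1,\dots,N^5-1\}/N^6$, and fixes

$$w_e=(1+\gamma_e)w^0_e,\qquad \omega_e=\sqrt{w_e},\qquad \Omega=\operatorname{diag}(\omega).$$

Let $\Pi$ be the orthogonal projection onto $\mathcal U=\operatorname{im}(\Omega B)$, and let $Q=I+\Pi$. For a right-hand side $b$, the *drops* are $v=BA_w^+b$ and the *normalized solution* is $z=\Omega v$.

**The double graph.** Following Gremban [9], put $\chi_{-i}=-\chi_i$ and $\chi_0=0$. Every edge can be written $a_e=\chi_p-\chi_q$ with $p,q\in\{-n,\dots,n\}$. The graph $\hat G$ on these $2n+1$ vertices has two arcs for this edge, its *lifts* $(p,q)$ and $(-q,-p)$. Direct substitution gives two correspondences.

- **(D1)** The potential $p\mapsto\chi_p^\top x$ drops by $a_e^\top x$ along both lifts of $e$. Conversely, given any potential $\hat x$, put $x_i=(\hat x_i-\hat x_{-i})/2$. Then $a_e^\top x$ is the mean of the drops of $\hat x$ along the two lifts.
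- **(D2)** If $B^\top\phi=d$, placing $\phi_e$ on both lifts of $e$ gives a flow with net outflow $\chi_p^\top d$ at each $p$. Conversely, given any flow with these outflows, its means $\phi_e$ over the two lifts satisfy $B^\top\phi=d$.

Let $\hat F$ be the spanning subgraph formed by the lifts of $F$. A component $D$ of $\hat F$ is *symmetric* if $D=-D$. The other components come in pairs $D,-D$. By (D1), $\ker B_F$ is spanned by the vectors $h_D=\sum_{p\in D}\chi_p$, one for each such pair.

We use two known results.

**Theorem 2.1 (Normwise solver [13, 19]).** *Given an SDD matrix $A'$ with $m'$ non-zeros, a vector $b'$ in its range, and $0<\theta\le1/2$, one can compute in expected time $m'\log^{O(1)}(2m')\log(1/\theta)$ a vector $x'$ that, with probability at least $1/2$, satisfies $\|x'-A'^+b'\|_{A'}\le\theta\|A'^+b'\|_{A'}$.*

**Theorem 2.2 (Dynamic forests [1, 10]).** *The components and a maximum spanning forest of a graph can be maintained under insertions, deletions and weight changes in polylogarithmic amortized time. In the same time one can change a number stored at a vertex or arc, add a signed amount along a forest path, and return the signed sum along a forest path or the sum over the vertices on one side of a forest arc.*

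## 3. TREE COORDINATES

Scan the edges in decreasing order of $w_e$, keeping an edge if its vector is independent of those already kept. Let $T$ be the resulting basis and let $\bar T=E\setminus T$.

By the description of $\ker B_F$, the vector $\chi_p-\chi_q$ is spanned by the edges of $F$ exactly when $p$ and $q$ lie in one component of $\hat F$ or both lie in symmetric components. So union-find computes $T$ in time $\tilde O(m)$.

For $e\in\bar T$, write $a_e=\sum_{f\in T}\lambda_{ef}a_f$. The greedy rule gives $w_f\ge w_e$ whenever $\lambda_{ef}\neq0$. Fix a spanning forest of $\hat T$, and let $a_e=\chi_p-\chi_q$. If $p$ and $q$ are in one component, the expansion of $a_e$ is the telescoping sum along the forest path from $p$ to $q$. Otherwise it is half the sum along the path from $p$ to $-p$, minus half the sum along the path from $q$ to $-q$. In either case $|\lambda_{ef}|\le2$.

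Put $C_{ef}=\lambda_{ef}\omega_e/\omega_f$, and define, with the coordinates in $T$ listed first,

$$M=\begin{pmatrix}I&C^\top\\-C&I\end{pmatrix}.$$

The entries of $M$ have magnitude at most 2, and $M-I$ is skew-symmetric. Hence

$$\|M\|\le2m,\qquad\|M_{XX}^{-1}\|\le1\quad\text{for every }X\subseteq E.\tag{1}$$

We have $\mathcal U=\{y:y_{\bar T}=Cy_T\}$ and $\mathcal U^\perp=\{y:y_T+C^\top y_{\bar T}=0\}$. Write $\rho|_T$ for $\rho$ with the coordinates outside $T$ set to zero. If $\rho=My$, then

$$y-\rho|_T\in\mathcal U^\perp,\qquad y-\rho|_{\bar T}\in\mathcal U .\tag{2}$$

It follows that

$$M^{-1}\rho=\Pi\,\rho|_T+(I-\Pi)\,\rho|_{\bar T},\qquad\text{and so}\qquad|(M^{-1})_{ef}|\le|Q_{ef}|.\tag{3}$$

Let $c$ be the unique vector supported on $T$ with $B^\top\Omega c=b$. It is found by routing $b$ on the spanning forest of $\hat T$ and applying (D2). Since $z\in\mathcal U$ and $B^\top\Omega z=b$, we have $Mz=c$.

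The time bounds in the next two lemmas and in Lemma 5.1 are amortized, after $\tilde O(m)$ preprocessing.

**Lemma 3.1 (Products).** *A vector $y$ can be maintained so that changing one entry of $y$, or reading one entry of $My$, takes time $\tilde O(1)$.*

*Proof.* Store $y_f/\omega_f$ on the forest arcs that lift $f\in T$. An entry of $Cy_T$ is then obtained from at most two path sums. In a second copy of the forest, add $\omega_ey_e$ along the paths of each $e\in\bar T$, with the coefficients described above. Entry $f$ of $C^\top y_{\bar T}$ is read from the lifts of $f$. ∎

**Lemma 3.2 (LocalSolve).** *Given $X\subseteq E$, $r\in\mathbb R^X$ and $0<\theta\le 1/2$, a procedure* `LocalSolve`$(X,r,\theta)$ *returns $\tilde y$ with $\|\tilde y-M_{XX}^{-1}r\|\le\theta\|r\|$ in expected time $\tilde O(|X|\log(1/\theta))$.*

*Proof.* The matrix $M_{XX}$ has the same form as $M$. Its subspace $\mathcal U_X$ consists of the restrictions to $X$ of the vectors of $\mathcal U$ that vanish on $T\setminus X$. By (3) applied to $M_{XX}$, it suffices to project $r|_T-r|_{\bar T}$ onto $\mathcal U_X$ and add $r|_{\bar T}$.

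Temporarily delete the lifts of $T\cap X$ from $\hat T$. Let $H$ have a column $h_D$ for each pair of non-symmetric components that contains an end of a lift of $X$. Put $\bar B=B_XH$, so that $\mathcal U_X=\operatorname{im}(\Omega_X\bar B)$. Component queries give $\bar B$ in time $\tilde O(|X|)$.

Each row of $\bar B$ is a difference of two vectors, each of which is zero or a signed unit vector. So $\bar B^\top W_X\bar B$ is SDD with $O(|X|)$ non-zeros. The projection requires one solve in this matrix, and the energy-norm error of the solve is the Euclidean error of the projection.

Apply Theorem 2.1 with accuracy $\theta/2m$. Repeat until $\|r-M_{XX}\tilde y\|\le\theta\|r\|$, which Lemma 3.1 lets us check. By (1), each attempt passes with probability at least $1/2$, and any vector that passes is accurate enough. ∎

## 4. PERTURBING THE WEIGHTS

Call a vector $z$ *regular* if

$$|Q_{ef}\,z_f|\le N^6|z_e|\qquad\text{for all }e,f.\tag{4}$$

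**Lemma 4.1 (Little cancellation).** *If $b$ is in the range of $A$ and is chosen independently of the $\gamma_e$, its normalized solution is regular with probability at least $1-5m^2N^{-4}$. Moreover, with probability at least $1-5m^3N^{-4}$,*

$$|Q_{ef}\,Q_{fg}|\le N^6|Q_{eg}|\qquad\text{for all }e,f,g.\tag{5}$$

*Proof.* Since $1\le Q_{ee}\le2$, inequality (4) holds when $e=f$. Fix $e\ne f$ and all weights except $w_f$. Regard $v$ and $R=BA_w^+B^\top$ as functions of $\gamma=\gamma_f\in[0,1/N]$, and put $\varrho=w^0_fR_{ff}(0)\in[0,1]$. The Sherman–Morrison formula gives

$$v_e(\gamma)=v_e(0)-\frac{\gamma\,w_f^0R_{ef}(0)v_f(0)}{1+\gamma\varrho},\qquad R_{ef}(\gamma)v_f(\gamma)=\frac{R_{ef}(0)v_f(0)}{(1+\gamma\varrho)^2}.$$

Let $\mu=w^0_f|R_{ef}(0)v_f(0)|$. If $\mu=0$, then (4) holds for this pair. Otherwise $v_e$ is monotone in $\gamma$, with slope of magnitude at least $\mu/2$. So $|v_e|<N^{-5}\mu$ only on an interval of length at most $4N^{-5}$. This interval contains at most $4N+1$ of the $N^5$ possible values of $\gamma$, and so has probability at most $5N^{-4}$. Outside it,

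$$|Q_{ef}z_f|=\omega_ew_f|R_{ef}v_f|\le2\omega_e\mu\le2N^5|z_e|.$$

A union bound proves the first claim.

Inequality (5) is immediate unless $e,f,g$ are distinct. In that case apply the same argument to $b=a_g$, whose normalized solution is $\Pi\chi_g/\omega_g$. ∎

## 5. TESTING A CLUSTER

Suppose that $\rho=My$ for an unknown vector $y$, and that we know $\rho$ only on a set $S$. We want to decide whether $y$ is large on $S$. We do so with cuts and cycles that nearly avoid the complement of $S$.

Let $\Gamma\ge1$. Give each arc of $\hat G$ the weight $\omega_e$ of its edge. Let $\hat T^+$ be a maximum spanning forest after the weights on $S$ are divided by $\Gamma$. Let $\hat T^-$ be one after they are multiplied by $\Gamma$. We define two kinds of vectors in $\mathbb R^E$.

- Let $\hat f\in\hat T^+$ be a lift of $f$. Take the signed indicator of its fundamental cut, oriented to equal 1 on $\hat f$. The *cut vector* of $\hat f$ has as its $g$th entry $\omega_g/\omega_f$ times the sum of this indicator over the lifts of $g$. It lies in $\mathcal U$ by (D1).
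- Let $\hat f\notin\hat T^-$ be a lift of $f$. Take the signed indicator of its fundamental cycle, oriented in the same way. The *cycle vector* of $\hat f$ has as its $g$th entry $\omega_f/\omega_g$ times the sum of this indicator over the lifts of $g$. It lies in $\mathcal U^\perp$ by (D2).

In both cases we say that the vector *belongs to* $f$.

> $\beta=$ `Test`$(S,\Gamma,\rho_S)$
>
> (1) For each cut vector $\psi$ belonging to an edge of $S$, compute $\sum_{g\in S\cap T}\psi_g\rho_g$.
>
> (2) For each cycle vector $\psi$ belonging to an edge of $S$, compute $\sum_{g\in S\cap\bar T}\psi_g\rho_g$.
>
> (3) Return the largest absolute value found, or 0 if there is none.

**Lemma 5.1 (Test).** `Test` *runs in time $\tilde O(|S|)$. If $\rho=My$ and $\|y\|_\infty\le\mu$, then*

*i.* $\beta\le N\|y_S\|_\infty+N^2\mu/\Gamma$*, and*

*ii. if $e\in S$ and $|Q_{ef}|\le\delta$ for all $f\notin S$, then* $|y_e|\le N\beta+N^3\mu\,(1/\Gamma+\Gamma\delta)$.

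*Proof.* Each forest is obtained by $2|S|$ weight changes, which are undone afterwards. For step (1), add $\omega_g\rho_g$ at the tail and $-\omega_g\rho_g$ at the head of each lift of $g\in S\cap T$. Each required value is then a scaled sum over one side of a forest arc. For step (2), store $\rho_g/\omega_g$ on the lifts of $g\in S\cap\bar T$ and take signed sums around the cycles. Theorem 2.2 gives the time bound.

In a maximum spanning forest, a forest arc is heaviest in its fundamental cut, and a non-forest arc is lightest in its fundamental cycle. Hence:

- A vector belonging to an edge of $S$ has entries of magnitude at most $2$ on $S$ and at most $2/\Gamma$ off $S$.
- A vector belonging to any other edge has entries of magnitude at most $2\Gamma$.

By (2), $\langle\psi,y\rangle$ equals $\langle\psi,\rho|_T\rangle$ for a cut vector and $\langle\psi,\rho|_{\bar T}\rangle$ for a cycle vector. So each value computed by `Test` differs from $\langle\psi,y\rangle$ by at most

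$$(2/\Gamma)\|\rho\|_1\le4m^2\mu/\Gamma.$$

For these vectors we also have $|\langle\psi,y\rangle|\le2m\|y_S\|_\infty+2m\mu/\Gamma$. This proves *i*.

The drops of a potential on $\hat G$ expand in the fundamental cuts, with the drops on the forest arcs as coefficients. A circulation expands in the fundamental cycles, with the flows on the non-forest arcs as coefficients. Summing over lifts, every $\zeta\in\mathcal U$ satisfies

$$2\zeta=\sum_{\hat f\in\hat T^+}\zeta_f\,\psi^{\hat f},$$

where $\psi^{\hat f}$ is the cut vector of $\hat f$. Every $\zeta\in\mathcal U^\perp$ satisfies the same identity with the cycle vectors of the arcs $\hat f\notin\hat T^-$. Each sum has at most $2m$ terms.

Apply these identities to $\Pi\chi_e$ and $(I-\Pi)\chi_e$. Both have entries of magnitude at most 1, and at most $\delta$ off $S$. Since they add up to $\chi_e$,

$$|y_e|\le2m\left(\beta+4m^2\mu/\Gamma\right)+2m\,\delta\cdot2m\Gamma\mu .$$

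This proves *ii*. ∎

## 6. DESCENDING THROUGH THE SCALES

**Definition 6.1.** A *level-$\ell$ cover* is a family of subsets of $E$, called clusters, with each edge in at most $J$ of them, such that:

- **(C1)** For every $e$, some cluster contains $\{f:|Q_{ef}|\ge\Lambda_\ell^{-54}\}$, and hence contains $e$.
- **(C2)** For every cluster $S$ there is an edge $s$ with $|Q_{fs}|\ge\Lambda_\ell^{-255J}$ for all $f\in S$.

If $z$ is regular, applying (4) twice with (C2) gives

$$|z_f|\ge\Lambda_\ell^{-522J}|z_g|\qquad\text{whenever $f$ and $g$ share a level-$\ell$ cluster.}\tag{6}$$

The algorithm maintains a set $F$ of *settled* edges and a vector $\tilde z$ supported on $F$. A settled value never changes. We write $r=c-M\tilde z$, and read its entries by Lemma 3.1.

> `Descend`$(\ell,Y,\tau)$, where $\Lambda=\Lambda_\ell$
>
> (1) Remove the settled edges from $Y$.
>
> (2) Examine each level-$\ell$ cluster $S$ that meets $Y$. Call it *live* if it contains a settled edge, or else if `Test`$(S,\Lambda^{27},r_S)\ge\tau\Lambda^{-24}$.
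>
> (3) Let $X$ be the set of edges of $Y$ that lie in a live cluster. If $X=\emptyset$, return.
>
> (4) If $\ell>0$, call `Descend`$(\ell-1,X,\tau)$ and then `Descend`$(\ell-1,X,\tau/\Lambda_{\ell-1})$.
>
> (5) If $\ell=0$, let $\tilde y=$ `LocalSolve`$(X,r_X,N^{-22})$. Settle every $e\in X$ with $|\tilde y_e|\ge\tau/2N$, setting $\tilde z_e=\tilde y_e$.

For the analysis, define the *target* $t$ by $t_F=\tilde z_F$ and $(Mt)_e=c_e$ for $e\notin F$. It is unique by (1). The *invariant at $\tau$* consists of three statements:

- **(I1)** $|z_e|\le\tau$ for every $e\notin F$.
- **(I2)** $|z_e|\ge\tau/4$ for every $e\in F$.
- **(I3)** $|t_e-z_e|\le|F|\,N^{-10}|z_e|$ for every $e$.

**Lemma 6.2 (One call).** *Let $z$ be regular. Suppose that the invariant holds at $\tau$, and that $|z_e|\le\tau\Lambda_\ell^{-22}$ for every unsettled $e\notin Y$. Then after* `Descend`$(\ell,Y,\tau)$ *the invariant holds at $\tau/\Lambda_\ell$. Moreover, every $e\in X$ satisfies*

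$$\tau\Lambda_\ell^{-O(J)}\le|z_e|\le\tau.\tag{7}$$

*Proof.* Let $y=t-\tilde z$. It vanishes on $F$, and on the other edges it is within one percent of $z$. So $\|y\|_\infty\le2\tau$. Also $(My)_e=r_e$ for $e\notin F$. Thus Lemma 5.1 applies, with $\mu=2\tau$, to every cluster that is tested.

*Discarded edges.* Let $e\in Y\setminus X$. The cluster given by (C1) is not live, so Lemma 5.1.*ii* with $\delta=\Lambda^{-54}$ gives

$$|y_e|\le\tau\Lambda^{-23}+4\tau\Lambda^{-24}.$$

Therefore

$$|z_e|\le\tau\Lambda^{-22}\qquad\text{for every unsettled }e\notin X.\tag{8}$$

*Retained edges.* A live cluster contains an edge $f$ with $|z_f|\ge\tau\Lambda^{-26}$. This follows from (I2) if the cluster contains a settled edge, and from Lemma 5.1.*i* otherwise. Now (6) and (I1) give (7).

If $X=\emptyset$, the conclusion follows from (8). If $\ell>0$, then $\Lambda=\Lambda_{\ell-1}^2$, so (8) supplies the hypothesis of both recursive calls, and we finish by induction.

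*The case $\ell=0$.* Write $X^c=E\setminus X$. We have

$$M_{XX}^{-1}r_X-y_X=M_{XX}^{-1}M_{XX^c}\,y_{X^c}.$$

By (1) and (8), this vector has norm at most $4m^{3/2}\tau N^{-22}$. Since $\|r_X\|\le4m^{3/2}\tau$, the error of `LocalSolve` obeys the same bound. Hence

$$\|\tilde y-t_X\|\le\tau N^{-20}.$$

It follows that newly settled edges have $|z_e|\ge\tau/4N$, and that the other edges of $X$ have $|z_e|\le\tau/N$. With (8), this proves (I1) and (I2) at $\tau/N$.

If no edge is settled, (I3) is unchanged. Otherwise let $F'$ and $t'$ be the new settled set and target, and put $\Delta=t-t'$. The restriction of $\Delta$ to $F'$ has norm at most $\tau N^{-20}$. The vector $j=M\Delta$ vanishes off $F'$. So (1) gives $\|\Delta\|\le(1+2m)\tau N^{-20}$, and then

$$\|j\|_1\le6m^{5/2}\tau N^{-20}\le\tau N^{-17}/4 .$$

Every $f\in F'$ has $|z_f|\ge\tau/4N$. By regularity, $|Q_{ef}|\le4N^7|z_e|/\tau$ for all such $f$ and all $e$. Using (3),

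$$|\Delta_e|=|(M^{-1}j)_e|\le\|j\|_1\max_{f\in F'}|Q_{ef}|\le N^{-10}|z_e| .$$

Since $|F'|>|F|$, this proves (I3). ∎

**Lemma 6.3 (Descend).** *Let $z=M^{-1}c$ be regular, and suppose that covers of levels $0,\dots,\ell$ are given. Starting from $F=\emptyset$, call* `Descend`$(\ell,E,\|c\|\Lambda_\ell^{-i})$ *for $i=0,\dots,K-1$. Then every settled edge has $|\tilde z_e-z_e|\le N^{-9}|z_e|$, and every other edge has $|z_e|\le\|c\|\Lambda_\ell^{-K}$. The expected time is $\tilde O(m(K+\log N))$.*

*Proof.* Assume $c\neq0$, since otherwise $z=0$. Initially $t=z$ and $\|z\|\le\|c\|$, so the invariant holds at $\|c\|$. Lemma 6.2 then gives the error bounds.

Apart from recursion and `LocalSolve`, a call takes time nearly linear in $|Y|$ plus the total size of the clusters it examines. The $K$ top calls therefore cost $\tilde O(mK)$.

The thresholds of distinct calls at a level $k$ differ by a factor of at least $\Lambda_k$. By (7), each edge belongs to $X$ in $O(J)$ calls at each level. This bounds the total size of the sets $Y$ passed to lower calls. It also bounds the total cost of `LocalSolve` by $\tilde O(m\log N)$.

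Finally, suppose that a lower call at level $k$ with threshold $\tau$ examines a cluster $S$. Then $S$ contains an unsettled edge from the parent's set $X$. By (7) for the parent, (I1) and (6), every $f\in S$ has $|z_f|$ within a factor $\Lambda_k^{O(J)}$ of $\tau$. So $S$ is examined $O(J)$ times. The clusters of one level have total size at most $mJ$. ∎

## 7. BUILDING COVERS

Each edge broadcasts a signal of random strength. A cluster consists of edges at which the same signal is strongest. We identify that signal from the ratio of two solutions.

> `Cover`$(\ell)$, where $\Theta=\Lambda_\ell^{127}$. Repeat the following $J$ times, independently.
>
> (1) For each edge $s$, draw an integer $k_s\ge0$ with $\Pr[k_s\ge i]=2^{-i}$, and a tag $\xi_s$ uniform in $\{0,\dots,N^3-1\}/N^3$. Fail if some $k_s>2J$ or two tags coincide.
>
> (2) Put $\alpha_s=\Theta^{k_s}\sqrt{w^0_s/w_s}$ and $\alpha'_s=\xi_s\alpha_s$.
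>
> (3) Compute $\Pi\alpha$ and $\Pi\alpha'$, approximating each entry $z_f$ to within $N^{-9}(|z_f|+1)$. Add $\alpha$ and $\alpha'$ to obtain approximations $\tilde u$ and $\tilde u'$ of $u=Q\alpha$ and $u'=Q\alpha'$.
>
> (4) Give $f$ the label $s$ if $\tilde u_f\ne0$ and $|\tilde u'_f/\tilde u_f-\xi_s|\le N^{-5}$.
>
> (5) Output each non-empty class of equally labeled edges as a cluster.

An edge receives at most one label per repetition, and the label is found by binary search among the tags.

**Lemma 7.1 (Covers).** *With probability at least $19/20$ over the weights, shifts and tags, running* `Cover`$(\ell)$ *for $\ell=0,\dots,L$ produces covers of all these levels. Conditioned on this event, the expected time is $\tilde O(m\log N)$.*

*Proof.* Imagine that all shifts and tags are drawn in advance. In one repetition, let

$$\sigma_{fs}=|Q_{fs}|\,\alpha_s,\qquad\sigma_f=\max_s\sigma_{fs}\ge\alpha_f\ge1/2.$$

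We require four events.

**(a)** *Inequality (5) holds, and all the vectors $\Pi\alpha$ and $\Pi\alpha'$ are regular.* These vectors are the normalized solutions for $B^\top\Omega\alpha$ and $B^\top\Omega\alpha'$. By step (2), those right-hand sides do not depend on the $\gamma_e$. There are at most $4N$ of them, so Lemma 4.1 bounds the failure probability by $1/1000$.

**(b)** *No shift exceeds $2J$.* This fails with probability at most $m(L+1)J\,2^{-2J}\le1/100$.

**(c)** *In each repetition the tags are distinct, and for all $f$ and $s$,*

$$|u'_f-\xi_su_f|\ge N^{-3}\max_{g\ne s}\sigma_{fg}.\tag{9}$$

Indeed, $u'_f-\xi_su_f=\sum_{g\ne s}Q_{fg}\alpha_g(\xi_g-\xi_s)$. Fix every tag except that of a maximizing $g$. At most two values of that tag violate (9). The total failure probability is at most $2N\cdot3m^2N^{-3}\le1/1000$.

**(d)** *For each level and each $e$, some repetition has an $s$ with $\sigma_{es}\ge\Theta\,\sigma_{eg}$ for all $g\ne s$.* Fix the weights, and consider one repetition and an $s$ with $Q_{es}\ne0$. Condition on the other shifts. The event that $\sigma_{es}$ is a largest signal at $e$ has the form $k_s\ge i$. If $k_s\ge i+1$, which has half that probability, then $s$ leads by a factor of at least $\Theta$.

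As $s$ varies, the events of being largest cover the probability space, while the events of leading by a factor $\Theta$ are disjoint. So one repetition succeeds for $e$ with probability at least $1/2$. Thus (d) fails with probability at most $m(L+1)2^{-J}\le1/100$.

Assume (a)–(d), and proceed by induction on $\ell$.

*Step (3) can be carried out.* The right-hand side for $\Pi\alpha$ in tree coordinates is $c=(M\alpha)|_T$, of norm at most $\Lambda_\ell^{O(J)}$. The same holds for $\alpha'$. For $\ell=0$, use `LocalSolve` with $X=E$ and $\theta=N^{-O(J)}$. For $\ell>0$, use Lemma 6.3 with the covers of levels below $\ell$ and with $K=O(J)$. Each solve takes expected time $\tilde O(m\log N)$, and there are $\tilde O(1)$ solves in all.

The entries $(\Pi\alpha)_f$ and $(\Pi\alpha')_f$ have magnitude at most $m\sigma_f$. So $\tilde u_f$ and $\tilde u'_f$ have error at most $N^{-8}\sigma_f$, and $|\tilde u_f|\le2m\sigma_f$.

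*Property (C2).* If $f$ has label $s$, then

$$|u'_f-\xi_su_f|\le(2mN^{-5}+2N^{-8})\,\sigma_f<N^{-3}\sigma_f.$$

By (9), this forces $\sigma_{fs}=\sigma_f\ge1/2$. Therefore $|Q_{fs}|\ge\Theta^{-2J}/2\ge\Lambda_\ell^{-255J}$.

*Property (C1).* Fix $e$, and take the repetition and the edge $s$ given by (d). Let $|Q_{ef}|\ge\delta=\Lambda_\ell^{-54}$. By (5), for every $g$,

$$N^{-6}\delta\,\sigma_{eg}\le\sigma_{fg}\le N^6\delta^{-1}\sigma_{eg}.$$

Hence $\sigma_{fs}\ge N^{-12}\delta^2\Theta\,\sigma_{fg}\ge N^7\sigma_{fg}$ for all $g\ne s$. It follows that $|\tilde u_f|\ge\sigma_f/2$ and

$$|\tilde u'_f-\xi_s\tilde u_f|\le(mN^{-7}+2N^{-8})\,\sigma_f\le N^{-5}|\tilde u_f|.$$

So every such $f$ has label $s$. ∎

## 8. SOLVING LINEAR SYSTEMS

It remains to turn accurate drops into an exact solution.

**Lemma 8.1 (Exact completion).** *Given $\tilde v$ with $|\tilde v_e-v_e|\le N^{-9}|v_e|$ for all $e$, one can compute in time $\tilde O(m)$ a vector $\tilde x$ and weights $\tilde w$ such that $A_{\tilde w}\tilde x=b$ and $|\tilde w_e-w_e|\le N^{-7}w_e$.*

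*Proof.* Take a minimum spanning forest of $\hat G$ for the weights $|\tilde v_e|$. Choose a potential $\hat x$ whose drop along each forest arc is the corresponding $\tilde v_e$.

The ends of a lift of $e$ are joined by a forest path of at most $2n$ arcs. Each of these arcs lifts an edge $f$ with $|\tilde v_f|\le|\tilde v_e|$, and hence with $|v_f|\le2|v_e|$. The true drops along the path sum to $v_e$. So the drop of $\hat x$ along the lift is within $4nN^{-9}|v_e|$ of $v_e$. Define $\tilde x$ from $\hat x$ by (D1), and let $u=B\tilde x$. Then $|u_e-v_e|\le N^{-8}|v_e|$.

The computable defect $d=b-B^\top Wu$ equals $B^\top\phi$ for $\phi=W(v-u)$, and $|\phi_e|\le2N^{-8}w_e|u_e|$. Route $d$ on a maximum spanning forest of $\hat G$ for the weights $w_e|u_e|$.

The flow on a forest arc lifting $f$ equals the net flow of the lifted $\phi$ across its fundamental cut. That cut has at most $2m$ arcs, all with $w_e|u_e|\le w_f|u_f|$. By (D2) we obtain $j$ with

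$$B^\top j=d,\qquad|j_f|\le N^{-7}w_f|u_f|.$$

Put $\tilde w_f=w_f+j_f/u_f$. If $u_f=0$, then $j_f=0$, and we put $\tilde w_f=w_f$. Now $A_{\tilde w}\tilde x=B^\top(Wu+j)=b$. ∎

> $(\tilde A,\tilde x)=$ `Solve`$(A,b,\epsilon)$
>
> (1) Draw the weights $w$ and compute $T$.
>
> (2) Run `Cover`$(\ell)$ for $\ell=0,\dots,L$.
>
> (3) Compute $c$ from $b$. Starting from $F=\emptyset$, run `Descend`$(L,E,\|c\|)$.
>
> (4) Apply Lemma 8.1 to $\tilde v=\Omega^{-1}\tilde z$, and return $A_{\tilde w}$ and $\tilde x$.

**Theorem 8.2 (Main).** *Let $A$ be an $n$-by-$n$ SDD matrix with $m$ non-zeros and no zero row, and let $b$ be in its range. Suppose that all entries of $A$ and $b$ are integers of magnitude at most $U$, and let $0<\epsilon\le1/2$. A randomized algorithm returns an $\epsilon$-neighbor $\tilde A$ of $A$ and a vector $\tilde x$ with $\tilde A\tilde x=b$. Its output is always correct, and its expected number of real arithmetic operations is*

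$$m\,\log^{O(1)}(n\log 2U)\,\log(2/\epsilon).$$

*Proof.* By Lemmas 4.1 and 7.1, with probability at least $9/10$ the covers are valid and the normalized solution $z$ for $b$ is regular. Assume this.

Routing $b$ on a forest puts at most $\|b\|_1$ on each arc. Since $\omega_e\ge1$ and $|T|\le n$, we get $\|c\|\le n^2U$.

The matrix $N^6A_w$ is integral and positive semidefinite, with diagonal entries at most $2N^6U$. Apply Cramer's rule and Hadamard's inequality to a nonsingular principal submatrix of full rank. This shows that every non-zero $v_e$, and so every non-zero $z_e$, has magnitude at least $(2N^6U)^{-n}$. Our choice of $L$ gives

$$\Lambda_L\ge N^{16n\log_2(2U)}>n^2U\,(2N^6U)^n.$$

Lemma 6.3 with $K=1$ therefore shows that every unsettled edge has $z_e=0$. So $|\tilde v_e-v_e|\le N^{-9}|v_e|$ for all $e$, and Lemma 8.1 applies. The total relative change in each weight is at most $N^{-1}+2N^{-7}\le\epsilon$. The expected time is $\tilde O(m\log N)$.

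Stop a run if it fails or exceeds ten times this bound. Check its output, which takes $O(m)$ operations, and restart if there is no valid output. Each run succeeds with probability at least $4/5$. ∎

We finish by deriving the earlier forms of accuracy. Subtracting multiples of the vectors $h_D$ makes $\tilde x$ orthogonal to $\ker A$ in linear time, and we assume that this has been done.

**Corollary 8.3 (Other measures of error).** *Let $x=A^+b$. The output of Theorem 8.2 satisfies:*

*i.* $\|\tilde x-x\|_A\le2\epsilon\|x\|_A$.

*ii.* $\|A\tilde x-b\|_1\le4m\epsilon\|b\|_1$.

*iii.* $\|\tilde x-x\|_\infty\le16mn\epsilon\|x\|_\infty$.

*iv. If $A$ is nonsingular with non-positive off-diagonals and $\epsilon\le1/4n$, then $|\tilde x-x|\le4n\epsilon\,A^{-1}|b|$ in every coordinate.*

*In particular, $\|A\tilde x-b\|\le\epsilon\|b\|$ and $\|\tilde x-x\|\le\epsilon\|x\|$ can be achieved together within the time bound of Theorem 8.2.*

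*Proof.* Part *i* follows from $(1-\epsilon)A\preceq\tilde A\preceq(1+\epsilon)A$.

For any $d$ in the range of $A$, the lifted currents $\tilde w_e\,a_e^\top\tilde A^+d$ run from higher to lower potential in $\hat G$. They form an acyclic flow, so each has magnitude at most $\|d\|_1$. Also $|w^0_e-\tilde w_e|\le2\epsilon\tilde w_e$. Taking $d=b$ in the identity

$$A\tilde x-b=\sum_e(w^0_e-\tilde w_e)(a_e^\top\tilde x)\,a_e$$

proves *ii*. Taking $d=a_e$ in the identity

$$a_e^\top(\tilde x-x)=\sum_f(a_f^\top\tilde A^+a_e)(w^0_f-\tilde w_f)(a_f^\top x)$$

bounds its left side in magnitude by $8m\epsilon\|x\|_\infty$. The lift of $\tilde x-x$ has mean zero on each component of $\hat G$, and components have diameter at most $2n$. This proves *iii*.

Under the hypothesis of *iv*, the all-minors matrix-tree theorem [3] expresses each entry of $A^{-1}$ as a ratio of polynomials in the weights. These have non-negative coefficients and degree at most $n$. So each entry changes by a factor of at most $((1+\epsilon)/(1-\epsilon))^n\le1+4n\epsilon$, which proves *iv*.

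For the last statement, run the algorithm with $\epsilon/(16mn^{3/2})$ in place of $\epsilon$. ∎

## 9. REFERENCES

[1] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms*, 1(2), 2005.

[2] E. Boman, D. Chen, B. Hendrickson, and S. Toledo. Maximum-weight-basis preconditioners. *Numer. Linear Algebra Appl.*, 11, 2004.

[3] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 3, 1982.

[4] M. B. Cohen, R. Kyng, G. L. Miller, J. Pachocki, R. Peng, A. B. Rao, and S. C. Xu. Solving SDD linear systems in nearly $m\log^{1/2}n$ time. In *STOC*, 2014.

[5] M. Dereziński, Y. Nakatsukasa, and E. Rebrova. Towards universal convergence of backward error in linear system solvers. arXiv:2604.16075, 2026.

[6] A. Farfan, M. Ghadiri, and J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570, 2025.

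[7] M. Ghadiri, H.-A. Nguyen, and J. Yang. Entrywise approximation for matrix inversion and linear systems. In *SODA*, 2026.

[8] W. K. Grassmann, M. I. Taksar, and D. P. Heyman. Regenerative analysis and steady state distributions for Markov chains. *Operations Research*, 33, 1985.

[9] K. Gremban. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University, 1996.

[10] J. Holm, K. de Lichtenberg, and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. ACM*, 48(4), 2001.

[11] A. Jambulapati and A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. In *SODA*, 2021. arXiv:2011.08806.

[12] J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In *STOC*, 2013.

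[13] I. Koutis, G. L. Miller, and R. Peng. A nearly-$m\log n$ time solver for SDD linear systems. In *FOCS*, 2011.

[14] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13, 1993.

[15] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

[16] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.*, 6, 1964.

[17] A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 28, 2006.

[18] D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *STOC*, 2004.

[19] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35, 2014.

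[20] S. A. Vavasis. Stable numerical algorithms for equilibrium systems. *SIAM J. Matrix Anal. Appl.*, 15, 1994.
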